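# On the Threshold for Linear Convergence of Iterative Hard Thresholding with Arbitrary Sampling Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near the solution of a matrix completion problem, iterative hard thresholding (IHT) converges at a rate set by the smallest eigenvalue of a truncated Kronecker product. For uniform sampling, the predicted large-scale rate is below one as soon as the observations outnumber the degrees of freedom. We ask whether a structured sampling set can have an intermediate phase, in which the matrix is identifiable but the rate tends to one as the dimensions grow. We prove that it cannot. If any fixed sampling set locally identifies generic $n\times n$ matrices of rank $r+\epsilon n$, then at rank $r$, with random singular vectors, the rate is at most $1-\exp(-C\epsilon^{-8})$ with high probability. The bound depends on neither the size nor the sampling set. We deduce a sharp threshold for every convergent sequence of sampling sets. We also construct sampling sets whose rate is at least $1-\exp(-c\epsilon^{-1/2})$, so an exponential dependence on a power of $1/\epsilon$ is unavoidable.

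## I. Introduction

In matrix completion, we observe a rank-$r$ matrix $M\in\mathbb R^{n_1\times n_2}$ on a set $\Omega$ of positions and wish to fill in the complement $\bar\Omega$. At least $(n_1+n_2-r)r$ observations are needed. When $\Omega$ is random and $M$ is incoherent, efficient recovery is possible from a small fraction of the entries [1]. When $\Omega$ is prescribed, the arrangement of the observations matters as much as their number.

IHT methods alternate a gradient step with a rank-$r$ projection [2]. Vu, Chunikhina and Raich [3] studied the version with unit step size, called IHTSVD. They expressed its local rate as $\rho=1-\lambda_{\min}(H)$, where $H$ is built from $\Omega$ and the null spaces of $M$. For uniform sampling at rate $\rho_s$ and relative rank $\rho_r$, which is $r/n$ for square matrices, they conjectured that $\rho$ tends to
$$\rho_\infty=1-\Big(\sqrt{(1-\rho_r)^2\rho_s}-\sqrt{\rho_r(2-\rho_r)(1-\rho_s)}\Big)^2 .$$
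This prediction has only two phases. Below the curve $\rho_s=1-(1-\rho_r)^2$ the matrix is not identifiable. Everywhere above it, the rate stays away from one, however large the matrix is.

It is not clear that other sampling sets should behave this way. Local identifiability says only that a polynomial of degree up to order $n^2$ does not vanish identically. Its value could be tiny, and a lower bound on $\lambda_{\min}(H)$ that decays with $n$, however slowly, still allows $\rho\to1$. This raises our question: *can a sampling set identify the matrix over a whole interval of relative ranks on which IHTSVD becomes arbitrarily slow?*

We make three contributions. First, we show that the answer is no for every sampling set. A margin of $\epsilon n$ in the rank turns identifiability into a lower bound on $\lambda_{\min}(H)$ that depends only on $\epsilon$. Second, we use this bound to find the counterpart of the above curve for every convergent sequence of sampling sets. Third, we show that the approach to the threshold is not universal. At distance $\epsilon$ from it, $1-\rho_\infty$ is of order $\epsilon^2$, whereas some sampling sets have $1-\rho\le\exp(-c/\sqrt\epsilon)$.

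## II. Preliminaries

### A. Notations

We write $n=\max\{n_1,n_2\}$ and $[n]=\{1,\dots,n\}$. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_2$ is the spectral or Euclidean norm. The set of missing positions is $E=\bar\Omega$, assumed nonempty, and $\mathbb R^E$ is the space of matrices supported on it. We put $E_i=\{j:(i,j)\in E\}$. For $Z\in\mathbb R^E$, the vector $Z_i\in\mathbb R^{E_i}$ is its $i$-th row.

A matrix is *Gaussian* if its entries are i.i.d. $\mathcal N(0,1/n)$, and *standard Gaussian* if they are i.i.d. $\mathcal N(0,1)$. An event holds *with high probability* (w.h.p.) if its probability is at least $1-e^{-cn}$ for $n\ge n_0$, where $c>0$ and $n_0$ depend only on the margin $\epsilon$.

### B. Background

Let $U_\perp$ and $V_\perp$ be orthonormal bases of the left and right null spaces of $M$. In the *random orthogonal model* [1], these two spaces are independent and uniformly distributed. The nonzero singular values are arbitrary, and $\Omega$ is fixed before $M$ is drawn.

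For $X\in\mathbb R^{n_1\times k_1}$ and $Y\in\mathbb R^{n_2\times k_2}$, define
$$\mathcal A_{X,Y}:\mathbb R^E\to\mathbb R^{k_1\times k_2},\qquad Z\mapsto X^\top ZY .$$
The matrix $H$ of [3] is the principal submatrix of $V_\perp V_\perp^\top\otimes U_\perp U_\perp^\top$ indexed by $E$. Equivalently, $H=\mathcal A^*\mathcal A$ for $\mathcal A=\mathcal A_{U_\perp,V_\perp}$. Let $T=\{Z:U_\perp^\top ZV_\perp=0\}$ be the tangent space at $M$. Then
$$\lambda_{\min}(H)=\min_{Z\in T\setminus\{0\}}\frac{\|\mathcal P_\Omega Z\|_F^2}{\|Z\|_F^2},\tag{1}$$
since both sides equal $1-\|\mathcal P_E\mathcal P_T\|_2^2$, where $\mathcal P_E$, $\mathcal P_\Omega$ and $\mathcal P_T$ are the orthogonal projections.

**Proposition 1** (from [3]). *Let $\mathcal P_r$ be the rank-$r$ projection, and let*
$$M^{(k+1)}=\mathcal P_E\mathcal P_r(M^{(k)})+\mathcal P_\Omega M,$$
*where $M^{(0)}$ agrees with $M$ on $\Omega$. The errors $e_k=\|M^{(k)}-M\|_F$ satisfy*
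$$e_{k+1}\le\rho\,e_k+\frac{c_1}{\sigma_r(M)}e_k^2,\qquad \rho=1-\lambda_{\min}(H),$$
*with $c_1=4(1+\sqrt2)$.*

**Definition 1.** The *deficiency* $\nu_r(\Omega)$ is the minimum of $\dim\ker\mathcal A_{X,Y}$ over all $X,Y$ with $n_1-r$ and $n_2-r$ columns. The *critical rank* $r_c(\Omega)$ is the largest $r$ with $\nu_r(\Omega)=0$. The least number of observations in a row or column is denoted by $d(\Omega)$.

The minimum is attained outside a proper algebraic set, so $\nu_r$ is almost surely the nullity of $H$. It is nondecreasing in $r$. Hence, almost surely, $\rho<1$ for $r\le r_c$ and $\rho=1$ for $r>r_c$. Restricting $\mathcal A_{X,Y}$ to a single row or column shows that $r_c\le d(\Omega)$.

We use two standard facts about random matrices.

**Proposition 2** (from [4], [5]).

*(a) For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix lie in $[\sqrt a-\sqrt b-t,\ \sqrt a+\sqrt b+t]$ with probability at least $1-2e^{-t^2/2}$.*

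*(b) For two independent uniform subspaces of dimension $N/2$ in $\mathbb R^N$, the empirical distribution of the principal angles tends in probability to the uniform law on $[0,\pi/2]$.*

We call a matrix $X$ *bounded* if $\|X\|_F^2\le3n$. A Gaussian matrix with at most $n$ rows and columns is w.h.p. bounded and has spectral norm at most $3$.

### C. Related Work

The condition $\nu_r=0$ is known as local or finite completability [6]–[8], or as generic well-posedness [9]. These works address whether $\lambda_{\min}(H)$ vanishes, rather than its size. Quantitative guarantees for deterministic sampling need further hypotheses. Liu et al. [10] assume a conditioning property of the sampled submatrices. The guarantees in [11], [12] use spectral properties of the sampling graph. Even for Ramanujan graphs they ask for order $r^2$ observations per row. We know of no earlier bound on $\lambda_{\min}(H)$ that is independent of the dimensions and holds for all sampling sets up to their critical relative rank.

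Our proof borrows several ideas. Integrality of determinants was used by Lück [13] to limit spectral mass near zero. The closest work in method is that of Mai and Speicher [14], who combine it with operator scaling [15], [16]. They bound the determinant of a matrix-valued semicircular element with integer coefficients, uniformly in the size of the coefficients. Their result concerns a linear expression in free variables and controls the proportion of small eigenvalues. Here the operator is bilinear in two tensor factors, the pattern is as large as the random matrices, and every small eigenvalue must be excluded.

Lemma 1 is modeled on the lower edge bound of Haagerup and Thorbjørnsen [17]. Its proof uses creation and annihilation operators, an approach to matrix concentration developed by Bandeira et al. [18]. We also use Lindeberg's replacement method for resolvents, as in [19].

Section III states and proves the main bound, with the proofs of five lemmas deferred to the Appendix. Section IV treats the large-scale threshold and constructs the slow sampling sets.

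## III. Local Convergence of IHTSVD for Arbitrary Sampling Sets

### A. Main Result

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $0<\epsilon<1$, and let $M$ follow the random orthogonal model with rank $1\le r\le r_c(\Omega)-\epsilon n$. Then w.h.p.*
$$\rho\le1-\exp(-C\epsilon^{-8}).\tag{2}$$
*More generally, (2) holds w.h.p. whenever some integer $R\ge r+\epsilon n$ satisfies*
$$d(\Omega)\ge R\qquad\text{and}\qquad\nu_R(\Omega)\le\epsilon^7n^2/C.\tag{3}$$

The first statement is the case $R=r_c$ of the second. Write $\lambda=\exp(-C\epsilon^{-8})$. By Proposition 1, the error contracts by a factor $1-\lambda/2$ per iteration within distance $\lambda\sigma_r(M)/(2c_1)$ of $M$. Thus neither the relative radius of this region nor the iteration count deteriorates with the dimensions.

**Remark 1.** Removing an observation raises $\nu_R$ by at most one. If $r_c\ge R\ge r+\epsilon n$, then (2) therefore survives the removal of any fixed set of at most $\epsilon^7n^2/C$ observations that leaves $R$ in every row and column.

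### B. Proof of Theorem 1

We fix the parameters
$$\ell=\lfloor\epsilon n/5\rfloor,\quad\gamma=\ell/n,\quad\eta=10^{-10}\gamma^7,\quad\xi=\eta^{1/\eta},\quad\beta=41\eta/\gamma^2 .$$
For large $n$ we have $\epsilon/6\le\gamma\le\epsilon/5$. The theorem reduces to a statement about Gaussian matrices.

**Proposition 3.** *Let $k_1,k_2\le n-5\ell$. Let $E\subset[n]^2$ have at most $k_2$ elements in each row and at most $k_1$ in each column. Suppose that $\dim\ker\mathcal A_{X,Y}\le\eta n^2$ for some $X,Y$ with $k_1$ and $k_2$ columns. If $\tilde X,\tilde Y$ are independent Gaussian matrices with at least $k_1+5\ell$ and $k_2+5\ell$ columns, then w.h.p.*
$$\|\tilde X^\top Z\tilde Y\|_F\ge\xi\|Z\|_F\qquad\text{for all }Z\in\mathbb R^E .$$

To deduce Theorem 1, regard $E$ as a subset of $[n]^2$ and put $k_a=n_a-R$. For large $C$, condition (3) gives the hypotheses of Proposition 3. Realize the null spaces of $M$ as the ranges of Gaussian matrices $\tilde X,\tilde Y$ of sizes $n_a\times(n_a-r)$. Appending rows to reach $n$ does not change $\mathcal A_{\tilde X,\tilde Y}$. Both matrices have norm at most $3$ w.h.p., so
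$$\|\tilde X^\top Z\tilde Y\|_F\le9\|U_\perp^\top ZV_\perp\|_F .$$
Hence $\lambda_{\min}(H)\ge\xi^2/81$, which implies (2).

We prove Proposition 3 by changing one factor at a time. We first make both factors sparse multiples of integer matrices, which gives a determinant bound. We then carry that bound over to Gaussian factors. A last block of Gaussian columns removes the small singular values that remain. Each step uses the following estimate.

**Lemma 1.** *Let $0<\alpha,\kappa,\delta\le1$ and $1/2\le\theta\le1$. Let $B_1,\dots,B_n$ have the same number of rows and at most $n$ columns each, with $\|B_i\|_2\le1$ and $\sum_iB_iB_i^\top\preceq\kappa nI$. Let $x_i$ be the rows of a Gaussian $n\times\alpha n$ matrix, and put*
$$\mathcal Sz=\sum_ix_i(B_iz_i)^\top,\qquad z=(z_1,\dots,z_n).$$
*With probability at least $1-e^{-c(\delta)n}$ for $n\ge n_0(\delta)$, every $z$ satisfies*
$$\|\mathcal Sz\|_F^2\ge(1-\theta)\Big(\alpha\sum_i\|B_iz_i\|_2^2-\frac\kappa\theta\|z\|_2^2\Big)-\delta\|z\|_2^2 .$$

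We measure the quality of a pair of factors by
$$D_\zeta(X,Y)=-\log\det\big(\zeta^2I+\mathcal A_{X,Y}^*\mathcal A_{X,Y}\big),\qquad 0\le\zeta\le1 .$$
Let $Y_i$ consist of the rows of $Y$ indexed by $E_i$. The next lemma replaces an arbitrary left factor by a slightly wider Gaussian one. It holds for every $E\subset[n]^2$, and by transposition it also applies to the right factor.

**Lemma 2.** *Let $X_0$ and $Y$ be bounded, with $k\le n-2\ell$ and at most $n$ columns, respectively. Suppose that $D=D_\zeta(X_0,Y)<\infty$. There is a matrix $0\prec Q\preceq I$ such that the matrices $N_i=\zeta^2I+Y_iQY_i^\top$ are positive definite and*
$$\log\det Q^{-1}\le\frac{D+7n^2}{\ell},\qquad\sum_i\log\det N_i^{-1}\le\frac{D+7n^2}{\gamma}.\tag{4}$$
*Moreover, if $X$ is Gaussian with $k+2\ell$ columns, then w.h.p. every $Z\in\mathbb R^E$ satisfies*
$$\|X^\top ZYQ^{1/2}\|_F^2+\zeta^2\|Z\|_F^2\ge\frac{\gamma^2}8\sum_iZ_i^\top N_iZ_i .\tag{5}$$

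The algebraic hypothesis enters only through the following lemma. Sparsity is essential in its proof, because normalizing dense integer factors would cost a term of order $n^2\log n$.

**Lemma 3.** *Under the hypotheses of Proposition 3 and for large $n$, there are bounded $X_0,Y_0$ with $k_1+2\ell$ and $k_2+2\ell$ columns such that*
$$D_\xi(X_0,Y_0)\le26n^2\log(1/\eta).$$

Call a space of $n\times n$ matrices *row-thin* if it consists of all $W$ whose $i$-th row lies in a prescribed subspace of dimension at most $\beta n$, for each $i$. Define *column-thin* spaces by transposition.

**Lemma 4.** *Under the hypotheses of Proposition 3, let $X,Y$ be independent Gaussian matrices with $k_1+4\ell$ and $k_2+4\ell$ columns. Then w.h.p. there are a row-thin space and a column-thin space such that every $Z\in\mathbb R^E$ with $\|Z\|_F=1$ and $\|X^\top ZY\|_F\le\xi$ lies within Frobenius distance $\eta$ of each.*

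**Lemma 5.** *Fix a row-thin space and put $\kappa=16\beta/\gamma$. There is an orthogonal projection $F$ of corank at most $\ell/16$ with the following property. For independent Gaussian $n\times\ell$ matrices $G,G'$, w.h.p. every $W$ in the space satisfies*
$$\gamma\|WF\|_F\le3\|G^\top WG'\|_F+12\sqrt\kappa\,\|W\|_F .$$

*Proof of Proposition 3.* Discard surplus columns and write $\tilde X=[X,G]$ and $\tilde Y=[Y,G']$, where $G,G'$ have $\ell$ columns. Condition on $X,Y$ satisfying Lemma 4. Lemma 5 and its transpose give projections $F$ and $F'$ for the two thin spaces. These projections do not depend on $G,G'$. By Proposition 2(a), w.h.p. $\|G\|_2,\|G'\|_2\le3$, and the restrictions of $G^\top$ to $\ker F'$ and of $G'^\top$ to $\ker F$ have all singular values at least $\sqrt\gamma/2$.

Suppose that a unit $Z\in\mathbb R^E$ has $\|\tilde X^\top Z\tilde Y\|_F\le\xi$. Its projection $W$ onto the row-thin space satisfies $\|Z-W\|_F\le\eta$, so $\|G^\top WG'\|_F\le\xi+9\eta\le10\eta$. Lemma 5 gives
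$$\gamma\|ZF\|_F\le31\eta+12\sqrt\kappa\le13\sqrt\kappa .$$
The same bound holds for $\gamma\|F'Z\|_F$. Thus $Z'=(I-F')Z(I-F)$ satisfies $\|Z-Z'\|_F\le26\sqrt\kappa/\gamma$, and
$$\xi\ge\|G^\top ZG'\|_F\ge\frac\gamma4\|Z'\|_F-9\|Z-Z'\|_F\ge\frac\gamma4-\frac{260\sqrt\kappa}\gamma .$$
Since $\kappa=656\cdot10^{-10}\gamma^4$, the right side exceeds $\gamma/8>\xi$. This is a contradiction. ∎

## IV. The Threshold for Large-Scale Matrix Completion

### A. Overview

In this section $n_1=n_2=n$. For a bipartite graph $\Gamma$, let $t(\Gamma,E)$ be the probability that a uniformly random map of its vertices into $[n]$ sends every edge into $E$. The next definition adds a degree condition to the usual convergence of dense graphs [20].

**Definition 2.** A sequence $\Omega_n\subset[n]^2$ is *convergent* if $t(\Gamma,\bar\Omega_n)$ has a limit for every $\Gamma$, and $d(\Omega_n)/n$ has a limit $\rho_d$.

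Every sequence has a convergent subsequence. For $0<\alpha<1$, let $X,Y$ be independent Gaussian matrices with $n-\lfloor\alpha n\rfloor$ columns. Let $\mu_{n,\alpha}$ be the expected eigenvalue counting measure of $\mathcal A_{X,Y}^*\mathcal A_{X,Y}$, divided by $n^2$.

**Theorem 2.** *Let $\Omega_n$ be convergent. Then $\mu_{n,\alpha}$ tends weakly to a measure $\mu_\alpha$ that depends only on $\alpha$ and the limiting densities. Put*
$$\alpha_*=\sup\{\alpha\in(0,1):\mu_\alpha(\{0\})=0\},\qquad\rho_c=\min\{\rho_d,\alpha_*\},$$
*with $\sup\emptyset=0$. Then $r_c(\Omega_n)/n\to\rho_c$. In the random orthogonal model with $r/n\to\rho_r$, almost surely:*

1. *if $\rho_r>\rho_c$, then $\rho=1$ for all large $n$;*
2. *if $\rho_r<\rho_c$, then $\limsup\rho\le1-\exp\big(-C(\rho_c-\rho_r)^{-8}\big)$.*

Away from the threshold, linear convergence can therefore fail in only two ways. Either some row or column has too few observations, or the limiting spectrum has an atom at zero. Eigenvalues that escape from the bulk toward zero create no third obstruction.

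Our last result shows that the bound (2) cannot be made polynomial in $\epsilon$.

**Theorem 3.** *Fix $\rho_r\in(0,1)$ and let $r=\lfloor\rho_rn\rfloor$. There is $c>0$ such that, for every sufficiently small $\epsilon>0$ and all large $n$, there are sampling sets with $r_c(\Omega_n)\ge r+\epsilon n$ for which, in the random orthogonal model,*
$$\mathbb P\big(\rho\ge1-e^{-c/\sqrt\epsilon}\big)\to1 .$$

### B. Proof of Theorem 2

Put $k=n-\lfloor\alpha n\rfloor$. With cyclic indices,
$$\operatorname{tr}(\mathcal A^*\mathcal A)^q=\sum_{(i_1,j_1),\dots,(i_q,j_q)\in E}\ \prod_{u=1}^q(XX^\top)_{i_ui_{u+1}}(YY^\top)_{j_uj_{u+1}} .$$
Apply Wick's formula. A pairing $\pi$ of the $2q$ entries of $X$ merges their row indices into $a$ classes and their column indices into $b$ classes. These classes are the vertices of a connected graph with at most $q$ edges, so $a+b\le q+1$. Define $a',b'$ in the same way for a pairing $\pi'$ of the entries of $Y$. Let $\Gamma_{\pi,\pi'}$ join the class of $i_u$ to the class of $j_u$ for each $u$. Then
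$$\int x^q\,d\mu_{n,\alpha}=\sum_{\pi,\pi'}(k/n)^{b+b'}\,n^{a+b+a'+b'-2q-2}\;t(\Gamma_{\pi,\pi'},E).$$
Every term converges, and so does the total mass $|E|/n^2$. By Proposition 2(a), the limiting $q$-th moment is at most $81^q$. The method of moments gives the asserted limit $\mu_\alpha$.

Let $0<\alpha<\rho_c$, and choose $\alpha'>\alpha$ with $\mu_{\alpha'}(\{0\})=0$. Weak convergence, applied to the closed set $\{0\}$, gives $\nu_{\lfloor\alpha'n\rfloor}=o(n^2)$. Hence $R=\min\{\lfloor\alpha'n\rfloor,d(\Omega_n)\}$ satisfies (3) for $r=\lfloor\alpha n\rfloor$, a fixed $\epsilon>0$ and all large $n$. Theorem 1 gives $r_c\ge\lfloor\alpha n\rfloor$.

Conversely, let $0<\alpha<\limsup r_c/n$. Then $\alpha\le\rho_d$. Along a subsequence, Proposition 3 gives $\mu_{n,\alpha}((-\lambda,\lambda))\to0$ for a fixed $\lambda>0$. Weak convergence, applied to this open set, gives $\mu_\alpha(\{0\})=0$, so $\alpha\le\alpha_*$. This is the step that needs a gap independent of $n$.

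Thus $r_c/n\to\rho_c$, which also proves assertion 1. Assertion 2 follows from Theorem 1 and the Borel–Cantelli lemma on letting $\epsilon$ increase to $\rho_c-\rho_r$. ∎

### C. Proof of Theorem 3

We build a chain of blocks in which each link amplifies a perturbation by a factor of four.

**Construction.** Fix $L\ge3$ and let $h$ be a large even integer. Put $r'=2^{16}Lh$ and $R=r'+h$, and take any $n'\ge4LR$. In an $n'\times n'$ matrix, choose disjoint row sets $I_1,\dots,I_L$ of size $R$ and disjoint column sets $J_1,J_1',\dots,J_L,J_L'$ of size $R/2$. Let $I_0$ and $J_0$ be the remaining rows and columns. Observe the blocks
$$I_0\times J_0,\qquad(I_{t-1}\cup I_t)\times J_t,\qquad(I_0\cup I_t)\times J_t'\qquad(1\le t\le L).$$

**Identifiability at rank $R$.** Take $M_{ij}=u_i^\top v_j$ with generic $u_i,v_j\in\mathbb R^R$. Suppose that the tangent vector $Z_{ij}=a_i^\top v_j+u_i^\top b_j$ vanishes on $\Omega$. The substitution $(a_i,b_j)\mapsto(a_i-K^\top u_i,\ b_j+Kv_j)$ preserves $Z$ for any matrix $K$, so we may assume $a_i=0$ on $R$ rows of $I_0$. Then $b_j=0$ on $J_0$, and hence $a_i=0$ on all of $I_0$. By induction on $t$, $b_j=0$ on $J_t\cup J_t'$ and $a_i=0$ on $I_t$. Thus $Z=0$, and $\nu_R=0$.

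**Amplification at rank $r'$.** Now take independent standard Gaussian $u_i,v_j\in\mathbb R^{r'}$, which gives uniformly distributed null spaces. The estimates below hold with probability tending to one as $h\to\infty$.

Let $\mathcal V_t$ and $\mathcal V_t'$ be the spans of the $v_j$ over $J_t$ and $J_t'$. Choose a subspace $\mathcal W_1\perp\mathcal V_1'$ of dimension $Lh$, depending only on $\mathcal V_1'$. Consider the linear system
$$w_1\in\mathcal W_1,\qquad w_t\perp\mathcal V_t',\qquad w_t-w_{t-1}\perp\mathcal V_t\qquad(2\le t\le L).$$
It has $Lh+(L-1)r'$ unknowns and $(L-1)R$ equations, so it has a nonzero solution. Since $\mathcal V_t+\mathcal V_t'=\mathbb R^{r'}$, each $w_t$ is determined by $w_{t-1}$. In particular $w_1\ne0$. For the same reason, the equations with index below $t$ confine $w_{t-1}$ to a subspace $\mathcal W_{t-1}$ of dimension at most $Lh$. This subspace is independent of the $v_j$ with $j\in J_t\cup J_t'$.

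Apply Proposition 2(b) to the spans of the first $r'/2$ vectors in $J_t$ and in $J_t'$. Asymptotically $2^{-10}r'/\pi>16Lh$ of their principal angles are below $2^{-10}$. Let $\mathcal F\subset\mathcal V_t$ be spanned by the principal vectors of the $16Lh$ smallest angles. Every unit $f\in\mathcal F$ lies within $2^{-10}$ of $\mathcal V_t'$, so
$$|f^\top w_{t-1}|=|f^\top w_t|\le2^{-10}\|w_t\|_2 .$$

By rotation invariance, $\mathcal F$ is uniform and independent of $\mathcal W_{t-1}$. Represent it as the range of a standard Gaussian $r'\times16Lh$ matrix $G$. Proposition 2(a) gives, for all $w\in\mathcal W_{t-1}$,
$$\|\mathcal P_{\mathcal F}w\|_2\ge\frac{\|G^\top w\|_2}{\|G\|_2}\ge\frac{2\sqrt{Lh}}{2\sqrt{r'}}\|w\|_2=2^{-8}\|w\|_2 .$$
The last two displays imply $\|w_t\|_2\ge4\|w_{t-1}\|_2$.

Put $w_0=0$. Let $t(i)=t$ on $I_t$. Let $s(j)=t$ on $J_t$ for $t\ge2$, and $s(j)=0$ otherwise. Writing $u_{i1}$ for the first coordinate of $u_i$, define the tangent vector
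$$Z_{ij}=u_{i1}\,(w_{t(i)}-w_{s(j)})^\top v_j .$$
It vanishes on $\Omega$ outside $I_1\times J_1$. Comparing this block with $I_L\times J_0$ in (1) gives
$$\lambda_{\min}(H)\le\frac{\sum_{i\in I_1}u_{i1}^2}{\sum_{i\in I_L}u_{i1}^2}\cdot\frac{\sum_{j\in J_1}(w_1^\top v_j)^2}{\sum_{j\in J_0}(w_L^\top v_j)^2}\le16^{-(L-1)}.\tag{6}$$
Indeed, the first ratio tends to one. By Proposition 2(a) and $|J_0|\ge9R$, the second has numerator at most $3R\|w_1\|_2^2$ and denominator at least $3.5R\|w_L\|_2^2$.

**Adjusting the relative rank.** Let $h$ be the least even integer that is at least $\epsilon n$. Put $L=\lfloor c'/\sqrt\epsilon\rfloor$ and $n'=n-r+r'$. For small $c'=c'(\rho_r)$ and small $\epsilon$, we have $L\ge3$ and $4LR\le n'\le n$ for large $n$. Place the construction in the upper-left corner of an $n\times n$ matrix, and observe every entry outside that corner.

The set $E$ is unchanged and $n-r=n'-r'$, so $r_c\ge r+h$. The first $n'$ rows of $U_\perp$ have the form $U_\perp'A$, where $U_\perp'$ is an orthonormal basis of a uniform $(n'-r')$-dimensional subspace and $\|A\|_2\le1$. The same holds for $V_\perp$. Hence $\lambda_{\min}(H)$ is at most its value for the corner problem, and (6) completes the proof. ∎

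## V. Conclusions and Future Work

For matrices with random singular vectors, identifiability and size-independent local convergence of IHTSVD have the same threshold in the relative rank, whatever the sampling set. The pattern does affect how quickly the rate degenerates near that threshold.

Our bounds do not determine the worst-case order of $\log(1/(1-\rho))$. They place it between $\epsilon^{-1/2}$ and $\epsilon^{-8}$, and the constants are too large for numerical use. Closing this gap is a natural next problem. Another is to treat ranks $r=o(n)$ with a margin proportional to $r$.

## Appendix: Proofs of the Lemmas

### A. Proof of Lemma 1

Let $g_{it}=\sqrt n\,(x_i)_t$. Let $\mathcal H_p$ denote the vector-valued polynomials of degree at most $p\le n$ in these variables, with the Gaussian $L^2$ norm $\|\cdot\|$. The derivative $\partial_{it}$ has adjoint $\partial_{it}^*=g_{it}-\partial_{it}$. The commutation rule and the Hermite expansion give
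$$\partial_a\partial_b^*=\mathbf 1_{a=b}+\partial_b^*\partial_a,\qquad\sum_a\|\partial_af\|^2\le p\|f\|^2\quad(f\in\mathcal H_p).$$

For $f=(f_i)\in\mathcal H_p$, put $h_i=B_if_i$. Then $\sqrt n\,\mathcal Sf=\mathcal S_+f+\mathcal S_-f$, where
$$(\mathcal S_+f)_t=\sum_i\partial_{it}^*h_i,\qquad(\mathcal S_-f)_t=\sum_i\partial_{it}h_i .$$
The commutation rule gives
$$\|\mathcal S_+f\|^2=\alpha n\|h\|^2+\sum_{t,i,j}\langle\partial_{jt}h_i,\partial_{it}h_j\rangle .$$
By Cauchy–Schwarz, the last sum is at most $p\|h\|^2$ in absolute value. Similarly, for $w=(w_t)\in\mathcal H_p$,
$$\|\mathcal S_-^*w\|^2=\sum_{i,t}\|B_i^\top w_t\|^2+\sum_{i,t,u}\langle B_i^\top\partial_{iu}w_t,B_i^\top\partial_{it}w_u\rangle\le(\kappa n+p)\|w\|^2 .$$
Taking $w=\mathcal S_-f$ shows that $\|\mathcal S_-f\|^2\le(\kappa n+p)\|f\|^2$.

Consider the random symmetric matrix
$$K=(1-\theta)\Big(\alpha\operatorname{diag}(B_i^\top B_i)-\frac\kappa\theta I\Big)-\mathcal S^*\mathcal S .$$
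It has size at most $n^2$, and its entries have degree at most two. The preceding bounds, the triangle inequality and $\|a+b\|^2\ge(1-\theta)(\|a\|^2-\|b\|^2/\theta)$ yield
$$-9\|f\|^2\le\langle f,Kf\rangle\le\frac{2p}n\|f\|^2\qquad(f\in\mathcal H_p).$$

Take $q=\lfloor\delta n/8\rfloor$ and $p=2q$. Multiplication by $K+9I$, compressed to $\mathcal H_p$, then has norm at most $9+\delta/2$. The first $q$ powers of $K+9I$ map constant vectors into $\mathcal H_p$, so on such vectors they agree with the powers of the compression. Summing over a basis gives
$$\mathbb E\operatorname{tr}(K+9I)^{2q}\le n^2(9+\delta/2)^{2q}.$$
By Markov's inequality,
$$\mathbb P\big(\lambda_{\max}(K)>\delta\big)\le n^2\Big(\frac{9+\delta/2}{9+\delta}\Big)^{2q},$$
which is exponentially small in $n$. ∎

### B. Proof of Lemma 2

For any $Q\succ0$, define $N_i$ as in the statement. Let $\check Q$ be obtained from $Q$ by replacing each eigenvalue $q$ with $\min\{q,1\}$. We claim that
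$$\sum_i\log\det N_i\ge-D-3n^2+k\log\det\check Q.\tag{7}$$

The map $J:Z\mapsto(X_0^\top ZY,\ \zeta Z)$ is injective, with $\det J^*J=e^{-D}$. Put $\Sigma=(I_k\otimes\check Q)\oplus I$. All eigenvalues of $\Sigma$ lie in $(0,1]$. By interlacing, its compression to the range of $J$ has determinant at least $\det\Sigma$. Therefore
$$\det(J^*\Sigma J)\ge e^{-D}(\det\check Q)^k .$$
Let $x_{0,i}$ be the $i$-th row of $X_0$. The diagonal block of $J^*\Sigma J$ belonging to row $i$ is
$$\zeta^2I+\|x_{0,i}\|_2^2\,Y_i\check QY_i^\top\preceq(1+\|x_{0,i}\|_2^2)N_i .$$
Fischer's inequality bounds $\det(J^*\Sigma J)$ by the product of the determinants of these blocks. Since $\sum_i|E_i|\log(1+\|x_{0,i}\|_2^2)\le3n^2$, we obtain (7). In particular, each $N_i$ is positive definite.

Now consider
$$\Psi(Q)=\sum_i\log\det N_i+(k+\ell)(\operatorname{tr}Q-\log\det Q).$$
By (7), $\Psi$ tends to infinity when an eigenvalue of $Q$ tends to zero or infinity. It therefore has a minimizer $Q\succ0$. With $B_i=Q^{1/2}Y_i^\top N_i^{-1/2}$, the stationarity condition reads
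$$\sum_iB_iB_i^\top=(k+\ell)(I-Q).$$
Thus $Q\preceq I$. Using (7) and $\log\det N\le\operatorname{tr}(N-I)$, we get
$$-D-3n^2+\ell\log\det Q^{-1}\le\Psi(Q)\le\Psi(I)\le4n^2 .$$
This is the first bound in (4). Substituting it into (7) gives the second, because $1+k/\ell\le1/\gamma$.

Finally, $B_i^\top B_i=I-\zeta^2N_i^{-1}\preceq I$. Apply Lemma 1 with
$$\alpha=\frac{k+2\ell}n,\qquad\kappa=\frac{k+\ell}n,\qquad\theta=\sqrt{\kappa/\alpha},\qquad\delta=\frac{\gamma^2}8,$$
and with $z_i=N_i^{1/2}Z_i$. Then $\mathcal Sz=X^\top ZYQ^{1/2}$ and $\sum_i\|B_iz_i\|_2^2=\|z\|_2^2-\zeta^2\|Z\|_F^2$. Inequality (5) follows because
$$(1-\theta)(\alpha-\kappa/\theta)=(\sqrt\alpha-\sqrt\kappa)^2\ge\gamma^2/4 .\qquad∎$$

### C. Proof of Lemma 3

Put $\tau=\eta^5$. We first show that one factor can be made sparse.

*Claim.* Suppose that $X',Y$ are bounded, $X'$ has $k\le n-2\ell$ columns, $Y$ has at most $n$ columns, and $\mathcal A_{X',Y}$ is injective on $\mathbb R^{E'}$. For large $n$, there is a bounded $X$ with $k+2\ell$ columns and entries in $\{0,\pm\tau\}$ such that $\mathcal A_{X,Y}$ has nullity at most $\eta n^2$ on $\mathbb R^{E'}$.

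Apply Lemma 2 to $E'$ with $\zeta=0$. For any $X$, form the operator $\mathcal S=\mathcal S(X)$ used in its proof. It differs from $\mathcal A_{X,Y}$ by invertible maps on both sides, so the nullity in question is at most
$$\phi(X)=\operatorname{tr}\,\eta^2(\eta^2I+\mathcal S^*\mathcal S)^{-1}.$$
For Gaussian $X$, (5) says that $\mathcal S^*\mathcal S\succeq(\gamma^2/8)I$ w.h.p. Hence $\mathbb E\phi\le(8\eta^2/\gamma^2+o(1))n^2$.

Let $\widehat{\mathcal S}=\begin{pmatrix}0&\mathcal S\\\mathcal S^*&0\end{pmatrix}$. Up to an additive constant,
$$2\phi=\eta\operatorname{Im}\operatorname{tr}(\widehat{\mathcal S}-\mathrm i\eta I)^{-1}.$$
The matrix $\widehat{\mathcal S}$ is linear in $X$. The coefficient of each entry has norm at most $1$ and rank at most $2n$. Differentiating the resolvent three times gives $|\partial^3\phi/\partial X_{it}^3|\le6n\eta^{-3}$.

Replace the Gaussian entries, one at a time, by independent variables that equal $\pm\tau$ with probability $1/(2n\tau^2)$ each and vanish otherwise. The two laws have the same mean and variance. For large $n$, both have third absolute moment at most $\tau/n$. By Taylor's theorem, each replacement changes $\mathbb E\phi$ by at most $2\tau\eta^{-3}=2\eta^2$. The resulting sparse matrix satisfies
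$$\mathbb E\phi\le\big(8\eta^2/\gamma^2+2\eta^2+o(1)\big)n^2\le\eta n^2/3,\qquad\mathbb E\|X\|_F^2\le n .$$
By Markov's inequality, some realization is bounded and has $\phi\le\eta n^2$. This proves the claim.

Now take the pair in the hypothesis of Proposition 3 and rescale it to be bounded. Delete at most $\eta n^2$ positions from $E$ to make the operator injective. Apply the claim to the left factor, and delete at most $\eta n^2$ more positions to restore injectivity. Do the same for the right factor. We obtain bounded $X_0,Y_0$ with entries in $\{0,\pm\tau\}$ such that $\mathcal A=\mathcal A_{X_0,Y_0}$ is injective on $\mathbb R^{E'}$, where $|E\setminus E'|\le3\eta n^2$.

On $\mathbb R^{E'}$, the matrix $\tau^{-2}\mathcal A$ is injective and has integer entries. Its Gram determinant is therefore at least $1$. Thus the $E'$ block of $\xi^2I+\mathcal A^*\mathcal A$ has determinant at least $\tau^{4n^2}$. The Schur complement of this block is at least $\xi^2I$. Hence
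$$D_\xi(X_0,Y_0)\le4n^2\log(1/\tau)+6\eta n^2\log(1/\xi)=26n^2\log(1/\eta).\qquad∎$$

### D. Proof of Lemma 4

Take $X_0,Y_0$ from Lemma 3 and put $\Lambda=\log(1/\eta)$. Apply the transpose of Lemma 2, with $\zeta=\xi$, to replace $Y_0$ by $Y$. Since $Q\preceq I$, inequality (5) remains true with $Q^{1/2}$ removed from its left side. Taking determinants and using (4), we find that w.h.p. $Y$ is bounded and
$$D_\xi(X_0,Y)\le n^2\log\frac8{\gamma^2}+\frac{(26\Lambda+7)n^2}\gamma\le\frac{34\Lambda n^2}\gamma .$$
Because $|E_i|\le k_2$ and $Y$ has $k_2+4\ell$ columns, Proposition 2(a) also gives $Y_iY_i^\top\succeq\gamma^2I$ for all $i$, w.h.p.

Condition on such a $Y$, and apply Lemma 2 to replace $X_0$ by $X$. The resulting $Q\preceq I$ has $\log\det Q^{-1}\le41\Lambda n/\gamma^2$. Each eigenvalue below $\xi$ contributes more than $\Lambda/\eta$ to this quantity, so there are at most $\beta n$ of them. Let $\Pi$ project onto the remaining eigenvectors, so that $Q\succeq\xi\Pi$. If $\|Z\|_F=1$ and $\|X^\top ZY\|_F\le\xi$, then (5) gives
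$$\sum_iZ_i^\top Y_i\Pi Y_i^\top Z_i\le16\xi/\gamma^2 .$$

The matrix $Y_i\Pi Y_i^\top$ differs from $Y_iY_i^\top$ by a matrix of rank at most $\beta n$. It therefore has at most $\beta n$ eigenvalues below $\gamma^2$. The spans of the corresponding eigenvectors, one span for each $i$, define a row-thin space. The squared distance from $Z$ to this space is at most $16\xi/\gamma^4\le\eta^2$. Transposing the argument gives the column-thin space, and a union bound gives both at once. ∎

### E. Proof of Lemma 5

Let $P_i$ project onto the subspace prescribed for row $i$. The matrix $\sum_iP_i$ has trace at most $\beta n^2$, so at most $\beta n/\kappa=\ell/16$ of its eigenvalues exceed $\kappa n$. Let $F$ project onto the remaining eigenvectors. Then $\sum_iFP_iF\preceq\kappa nI$.

Condition on $(I-F)G'$, and let $O$ be an orthonormal basis of its kernel. It has at least $15\ell/16$ columns. Since $FG'$ is independent of $(I-F)G'$, the matrix $G'O=FG'O$ is distributed as $F$ times a Gaussian matrix. Each $FP_i$ has rank at most $\beta n\le\ell/16$. By Proposition 2(a) and a union bound, w.h.p. $\|G'\|_2\le3$ and
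$$\|(G'O)^\top w\|_2\ge\tfrac12\sqrt\gamma\,\|Fw\|_2\qquad\text{for all }i\text{ and all }w\in\operatorname{range}P_i .$$

Condition on such a $G'$ and put $B_i=\frac13(G'O)^\top P_i$. Then $\|B_i\|_2\le1$ and $\sum_iB_iB_i^\top\preceq\kappa nI$. Apply Lemma 1 to $G$ with $\alpha=\gamma$, $\theta=1/2$ and $\delta=\kappa$, taking the rows of $W$ as the $z_i$. This yields
$$\frac19\|G^\top WG'O\|_F^2\ge\frac{\gamma^2}{72}\|WF\|_F^2-2\kappa\|W\|_F^2 .$$
Hence $\gamma^2\|WF\|_F^2\le8\|G^\top WG'\|_F^2+144\kappa\|W\|_F^2$, and taking square roots proves the lemma. ∎
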